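\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Var}{\operatorname{Var}_{\pi}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tP}{\tilde{P}}

\title{\bf An Elementary Proof of the Precision of the Spectral Profile Bound for Continuous State Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Karimian Sichani and Smith \cite{ks} that the spectral profile bound on the $L^2$ mixing time of a continuous state Markov chain is sharp up to a factor of order $\log\log\beta$ and an additive term of order $\log\beta$, where $\beta$ is the warm-start constant. The proof applies the chain to a centred test function and bounds the norm of the result from both sides by the Cauchy--Schwarz inequality. It uses no spectral theory, so the eigenfunction assumption of \cite{ks} can be dropped. All constants are explicit. We also record the resulting comparison bound.

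\medskip
\noindent\textbf{Keywords:} Markov chains, Mixing time, Spectral profile, Precision, Continuous state space

\smallskip
\noindent\textbf{MSC 2010 subject classifications:} 60J05
\end{abstract}

\section{Introduction}

The mixing time of a Markov chain is often estimated through its Dirichlet form, and the \emph{spectral profile} bound of Goel, Montenegro and Tetali \cite{gmt} is among the finest estimates of this kind. How much can it lose?

For finite reversible chains, Kozma \cite{kozma} showed that the worst possible loss is a factor of order $\log\log(1/\pi_{\min})$, where $\pi_{\min}$ is the least stationary probability. Chen et al.\ \cite{chen} carried the bound over to continuous state spaces, and Karimian Sichani and Smith \cite[Theorem 3.1]{ks} gave the counterpart of Kozma's theorem there. It concerns a reversible kernel $P=\frac12(I+\tP)$ for which $\tP$ has densities bounded by $\beta$. It states that the approximate $L^2$ mixing time $\tau$ and the spectral profile bound $\rho$ satisfy
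\begin{equation}\label{target}
\tau\le\rho\le C\big(\log\lceil\log_2\beta\rceil+1\big)\,\tau+108\lceil\log_2\beta\rceil+7
\end{equation}
for a universal constant $C$.

Our main result, Theorem \ref{main}, recovers \eqref{target} with $C=28$ and a smaller additive term, by a simpler argument. Let $f\ge0$ have variance one and vanish outside a set $A$. We show that
\begin{equation}\label{idea}
\big(1-2\E(f,f)\big)_+^{\tau}\;\le\;\big\|\tP P^{\lceil\tau/2\rceil}\big(f-\pi(f)\big)\big\|_2^2\;\le\;\frac{\pi(A)}{16}.
\end{equation}
Each side takes a few applications of Cauchy--Schwarz. Comparing the outer terms bounds the spectral profile from below at every scale, and one integration gives the right-hand inequality of \eqref{target}. The eigenfunction expansions required by \cite[Assumption 3.1]{ks} play no role. As in \cite{ks}, the theorem yields a way to compare two chains, which we state as Corollary \ref{comp}.

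\subsection{Related Work}

The known proofs of precision all show that a set of measure $v\le\frac12$ has relaxation time at most about $\tau/\log(1/v)$. They differ in how they do so.

Kozma \cite{kozma} uses a lower bound on the diagonal of the heat kernel, obtained from the trace of the chain killed outside a set (\cite[Lemma 3.1]{gmt}, after \cite{cgp}). He treats large sets separately through the spectral gap, and sums over dyadic scales. Karimian Sichani and Smith \cite{ks} follow this plan. In their setting it calls for pointwise eigenfunction expansions of the killed kernels, a binomial expansion of the lazy kernel, a passage from diagonal values to $L^2$ distances, and the median argument of \cite[Lemma 2.2]{gmt} for large sets.

For finite chains there are two other routes. One combines \cite[Lemma 4.2]{gmt} with the bound of Diaconis and Saloff-Coste \cite[Corollary 3.11]{dsc} on the log-Sobolev constant, which rests on Stein's interpolation theorem. The other, due to Hermon and Peres \cite{hp}, starts the chain from the quasi-stationary distribution of a set, supplied by the Perron--Frobenius theorem. It covers sets of measure at most $\frac12$, so the median argument is again needed.

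The proof below has no killed chain, eigenfunction, diagonal value or dyadic sum, and no separate argument for large sets. It does borrow two ideas. First, the use of log-convexity to turn the decay of a symmetric semigroup into a functional inequality is classical; see Coulhon \cite{coulhon} and Coulhon and Grigor'yan \cite{cg}, and see \cite{alpw} for a related converse for weak Poincar\'e inequalities. Our contribution is to apply it in the form \eqref{idea}, where centring covers sets of all sizes at once and laziness absorbs the initial step $\tP$. Second, our proof of $\tau\le\rho$ is the truncation argument of \cite[Section 2]{gmt}, which also underlies \cite[Lemma 11]{chen}. We claim no novelty for it, and include it so that no mixing estimate has to be quoted.

\subsection{Paper Guide}

Section \ref{sec:not} fixes the setting. Section \ref{sec:res} states two lemmas, the theorem and its application, and Section \ref{sec:proofs} proves them in that order.

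\section{Notation and Basic Definitions}\label{sec:not}

Let $\pi$ be a Borel probability measure on a Polish space $\X$. Norms and inner products are taken with respect to $\pi$. We write $\pi(f)=\int f\,d\pi$ and $a_+=\max(a,0)$, use $\log$ for the natural logarithm, and set $\inf\emptyset=1/0=\infty$.

The state space is \emph{continuous}, meaning that $\pi$ has no atoms. This is the setting of \cite{ks}. It is used in their equation (4.2), and it is forced by their Assumption 3.1, which gives $L^2(\pi_{|S})$ an infinite orthonormal basis whenever $\pi(S)>0$.

\begin{definition}[Exactly half-lazy]
A kernel $P$ is exactly half-lazy if $P=\frac12(I+\tP)$, where $\tP$ is a transition kernel with $\tP(x,\cdot)\ll\pi$ for every $x$.
\end{definition}

From now on $P$ is exactly half-lazy and reversible with respect to $\pi$. Thus $P$ and $\tP$ act on $L^2(\pi)$ as commuting self-adjoint contractions that preserve means. If $\mu$ has density $u$ with respect to $\pi$, then $\mu P$ has density $Pu$.

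\begin{definition}[$L^2$-distance and warm start]
For a distribution $\mu$ with density $u$, put $d_2(\mu,\pi)=\|u-1\|_2$. We call $\mu$ a $\beta$-warm start if $u\le\beta$ almost everywhere; necessarily $\beta\ge1$.
\end{definition}

\begin{definition}[Approximate $L^2$ mixing time, {\cite[Definition 2.4]{ks}}]
The time $\tau_{2,\delta}(\epsilon;P)$ is the least $k\in\mathbb N$ for which $n=\lceil k/2\rceil$ satisfies
\[
P^n(x,\{x\})\le\delta\quad\text{and}\quad d_2(\delta_x\tP P^n,\pi)\le\epsilon-\delta\qquad\text{for all }x\in\X.
\]
\end{definition}

We abbreviate $\tau=\tau_{2,\frac18}(\frac14;P)$. As $\pi$ has no atoms, $P^n(x,\{x\})=2^{-n}$. The two conditions defining $\tau$ therefore read
\begin{equation}\label{mixed}
n\ge3\qquad\text{and}\qquad\sup_{x\in\X}d_2(\delta_x\tP P^n,\pi)\le\tfrac18 .
\end{equation}
In particular, $\tau\ge5$.

\begin{definition}[Dirichlet form]
For $f\in L^2(\pi)$,
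\[
\E(f,f)=\frac12\iint\big(f(x)-f(y)\big)^2\,\pi(dx)P(x,dy)=\langle f,(I-P)f\rangle .
\]
\end{definition}

Writing $g=f-\pi(f)$, we have
\begin{equation}\label{form}
2\E(f,f)=\|g\|_2^2-\langle g,\tP g\rangle .
\end{equation}

\begin{definition}[Spectral profile]
For $v>0$,
\[
\Gamma(v)=\inf\left\{\frac{\E(f,f)}{\Var(f)}\;:\;f\in L^2(\pi),\ f\ge0,\ \Var(f)>0,\ \pi(f>0)\le v\right\}.
\]
\end{definition}

The function $\Gamma$ is non-increasing and is constant on $[1,\infty)$. There are sets of arbitrarily small positive measure, so \eqref{form} gives $\Gamma\le1$. The spectral profile bound of \cite{ks}, at $\epsilon=\frac14$ and $\delta=\frac18$, is
\begin{equation}\label{rho}
\rho=\max(2J,7),\qquad\text{where}\quad J=\int_{4/\beta}^{512}\frac{2\,dv}{v\,\Gamma(v)} .
\end{equation}

\section{Precision of the Spectral Profile Bound}\label{sec:res}

The two inequalities of \eqref{target} come from one lemma each. The first is the bound of \cite{gmt,chen}, in the form used in \cite{ks}.

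\begin{lemma}\label{upper}
If $\delta_x\tP$ is a $\beta$-warm start for every $x\in\X$, then $\tau\le\rho$.
\end{lemma}

The second is a converse, and needs no warm start.

\begin{lemma}\label{lower}
For every $v>0$,
\[
\frac1{\Gamma(v)}\le2+\frac{2\tau}{\log\big(16/\min(v,1)\big)} .
\]
\end{lemma}

Integrating this estimate gives the theorem.

\begin{theorem}\label{main}
Let $P$ be a reversible, exactly half-lazy, continuous state Markov chain such that $\delta_x\tP$ is a $\beta$-warm start for every $x\in\X$. Then
\begin{equation}\label{result}
\tau\le\rho\le\Big(8\log\big(1+\tfrac14\log_2\beta\big)+18\Big)\,\tau+8\log(128\beta).
\end{equation}
In particular, for $\beta>1$ (the range in which \eqref{target} is defined),
\begin{equation}\label{result2}
\tau\le\rho\le\big(8\log\lceil\log_2\beta\rceil+28\big)\,\tau+6\lceil\log_2\beta\rceil ,
\end{equation}
so \eqref{target} holds with $C=28$.
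\end{theorem}

The coefficient $8$ of $\log\beta$ in \eqref{result} cannot be lowered. Indeed, the kernel $\tP(x,\cdot)=\pi$ has $\tau=5$, $\Gamma\equiv\frac12$ and $\rho=8\log(128\beta)$ for every $\beta\ge1$. On a two-point space this kernel has $\tau=\infty$ and $\rho<\infty$, so $\tau\le\rho$ can fail when $\pi$ has atoms. The upper bounds on $\rho$ remain valid with atoms, by the same proof, since $P^n(x,\{x\})\ge2^{-n}$ still forces $\tau\ge5$.

The next statement is a variant of \cite[Corollary 3.1]{ks}. Here the warm start is required of the chain being bounded, and the comparison constant multiplies both terms.

\begin{corollary}\label{comp}
Let $K$ and $K'$ be exactly half-lazy and reversible with respect to $\pi$, and let $\delta_x\tilde K'$ be a $\beta$-warm start for every $x$. If their spectral profiles satisfy $\Gamma_{K'}\ge\Gamma_K/C_1$ for some $C_1\ge1$, then
\[
\tau_{2,\frac18}(\tfrac14;K')\le C_1\Big[\Big(8\log\big(1+\tfrac14\log_2\beta\big)+18\Big)\,\tau_{2,\frac18}(\tfrac14;K)+8\log(128\beta)\Big].
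\]
\end{corollary}

\section{Proofs}\label{sec:proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{upper}}]
We follow \cite{gmt}. We may assume that $J<\infty$, so that $\Gamma\ge\Gamma(1)>0$.

Let $u\in L^2(\pi)$ be a probability density with variance $V>0$, and put $f=(u-V/4)_+$. Markov's inequality gives $\pi(f>0)\le4/V$. Since $f^2\ge u^2-Vu/2$ and $\pi(f)\le1$, we also have $\Var(f)\ge V/2$. Hence
\begin{equation}\label{drop}
V-\Var(Pu)\stackrel{(i)}{\ge}\E(u,u)\stackrel{(ii)}{\ge}\E(f,f)\ge\frac V2\,\Gamma(4/V).
\end{equation}
In (i), the two sides differ by $\frac14(\|u\|_2^2-\|\tP u\|_2^2)\ge0$. In (ii), we used $|f(x)-f(y)|\le|u(x)-u(y)|$.

Fix $x$, and let $V_j=d_2(\delta_x\tP P^j,\pi)^2$ be the variance of the density of $\delta_x\tP P^j$. Then $\beta\ge V_0\ge V_1\ge\cdots$. Put $n=\max(\lfloor J\rfloor,3)$ and suppose that $V_n>\frac1{64}$. The points $v_j=4/V_j$ then satisfy $4/\beta\le v_0\le\dots\le v_n<256$. For $j<n$, the monotonicity of $\Gamma$ and \eqref{drop} give
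\[
\int_{v_j}^{v_{j+1}}\frac{2\,dv}{v\,\Gamma(v)}\ge\frac2{\Gamma(v_j)}\log\frac{V_j}{V_{j+1}}\ge\frac2{\Gamma(v_j)}\cdot\frac{V_j-V_{j+1}}{V_j}\ge1 .
\]
As $\Gamma\le1$, the interval $[256,512]$ contributes at least a further $2\log2>1$ to $J$. So $J>n+1$, contrary to the choice of $n$. Thus $n$ satisfies \eqref{mixed}, and $\tau\le2n\le\rho$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lower}}]
We may assume that $\tau<\infty$. Put $n=\lceil\tau/2\rceil$, $T=\tP P^n$ and $w=\min(v,1)$. Take $f\ge0$ with $\Var(f)=1$ and $\pi(f>0)\le w$. Let $g=f-\pi(f)$, so that $\|g\|_2=1$ and, by \eqref{form},
\[
r:=\langle g,\tP g\rangle=1-2\E(f,f)\le1 .
\]
We claim that $r\le(w/16)^{1/\tau}$. To prove this, we may suppose that $r>0$.

\emph{The norm of $Tg$ from above.} The function $\phi=Tg$ has mean zero, so \eqref{mixed} and Cauchy--Schwarz give $|T\phi(x)|\le\frac18\|\phi\|_2$ for every $x$. Therefore $\|\phi\|_2^2=\langle g,T\phi\rangle\le\frac18\|g\|_1\|\phi\|_2$. Since $g$ has mean zero and $g_+$ vanishes wherever $f$ does,
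\begin{equation}\label{above}
\|Tg\|_2\le\tfrac18\|g\|_1=\tfrac14\,\pi(g_+)\le\tfrac14\sqrt w .
\end{equation}

\emph{The norm of $Tg$ from below.} Let $h_j=P^j\tP g$ and $a_j=\|h_j\|_2$. By Cauchy--Schwarz and self-adjointness,
\begin{gather*}
a_0\ge\langle g,h_0\rangle=r,\qquad
a_1\ge\langle g,h_1\rangle=\tfrac12(r+a_0^2)\ge\sqrt r\,a_0,\\
a_j^2=\langle h_{j-1},h_{j+1}\rangle\le a_{j-1}a_{j+1}\quad(j\ge1).
\end{gather*}
So every $a_j$ is positive, and the ratios $a_{j+1}/a_j$ are non-decreasing and at least $\sqrt r$. As $\tau\ge5$, we have $n+2\le\tau$, and thus
\begin{equation}\label{below}
\|Tg\|_2^2=a_n^2\ge r^{n+2}\ge r^{\tau}.
\end{equation}

Together, \eqref{above} and \eqref{below} prove the claim. With $s=\log(16/w)/\tau$, it gives $r\le e^{-s}\le1/(1+s)$, and so
\[
\frac1{\E(f,f)}=\frac2{1-r}\le2+\frac2s .
\]
Taking the supremum over $f$ proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
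Lemma \ref{upper} gives $\tau\le\rho$. Insert Lemma \ref{lower} into \eqref{rho}, and enlarge the range of integration to $[1/\beta,512]$ in the term containing $\tau$:
\begin{align*}
2J&\le8\log(128\beta)+8\tau\left(\int_{1/\beta}^1\frac{dv}{v\log(16/v)}+\frac{\log512}{\log16}\right)\\
&=8\log(128\beta)+8\tau\Big(\log\big(1+\tfrac14\log_2\beta\big)+\tfrac94\Big).
\end{align*}
The last expression exceeds $7$, so it bounds $\rho$. This is \eqref{result}.

For \eqref{result2}, let $\ell=\lceil\log_2\beta\rceil\ge1$ and use
\[
8\log(1+\ell/4)\le8\log\ell+2,\qquad 8\log128<40\le8\tau,\qquad 8\log\beta\le6\ell .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{comp}}]
Define $\rho_K$ and $\rho_{K'}$ by \eqref{rho}, with the same $\beta$. By Lemma \ref{upper}, $\tau_{2,\frac18}(\frac14;K')\le\rho_{K'}\le C_1\rho_K$. The right-hand inequality of \eqref{result} was derived from Lemma \ref{lower} alone, so it applies to $\rho_K$.
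\end{proof}

\end{document}
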